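# HOW FAR THE SUBGRADIENT OF A CONVEX EMPIRICAL RISK CAN BE LINEARIZED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let

$$Q_n(\alpha)=\frac1n\sum_{l=1}^n f(\alpha,Z_l),$$

where the $Z_l$ are *iid* and $f$ is convex in $\alpha\in\mathbb R^d$, $d\ge2$. Given second moments and a Hessian of the risk at its minimum, Niemiro (1993) linearized a subgradient of $Q_n$, with error $o_p(n^{-1/2})$, on balls of radius $O(n^{-1/2})$. We show that this radius cannot be enlarged, even if the risk is exactly quadratic. For risks with Lipschitz gradient, an integral test determines the radii on which a given logarithmic moment condition keeps the random part of the error negligible. A radius $n^{-\kappa}$, $0<\kappa<1/2$, requires exactly $L^2\log L$. We also find, up to absolute constants, the worst-case oscillation of the centred subgradient for any tail bound and any modulus of continuity of the risk gradient, very small balls excepted.

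*Key words and phrases*: convex minimization, asymptotic linearity, stochastic equicontinuity, lower bounds, score tests.

**0. Introduction.** Least empirical risk (*LER*) procedures with a convex loss need very few regularity conditions. Second moments of a subgradient and a positive definite Hessian of the risk at one point give asymptotic normality (Haberman, 1989, Niemiro, 1992, Hjort and Pollard, 1993; for convex constraints see Brunel, 2025). Under the same conditions Niemiro (1993, Theorem 1(b)) proved that the empirical subgradient is asymptotically linear, uniformly on balls of radius $Mn^{-1/2}$. His Lagrange multiplier test rests on this fact. Larger balls are needed when the subgradient is evaluated at an estimator which converges more slowly, and we ask how large they can be.

The classical results for larger balls assume bounds on the local oscillation of the score (Huber, 1967, He and Shao, 1996) or on its entropy. Niemiro (1992) obtained almost sure rates using moments of high order. In stochastic programming, Shapiro and Xu (2007) proved uniform laws of large numbers for subdifferentials. Without smoothness of the risk, Davis and Drusvyatskiy (2022) obtained the rate $(d/n)^{1/4}$ in a graphical distance. Ruan (2024) obtained $(d/n)^{1/2}$, up to logarithms, for composite losses with a Vapnik–Chervonenkis (*VC*) structure. The closest negative result is that of Tian and Royset (2025), who showed that the uniform law of large numbers can fail for convex Lipschitz losses in the plane. This can happen only if the risk is not differentiable.

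We treat differentiable risks, assuming no structure of the loss besides convexity. Theorem 1 gives matching upper and lower bounds for the oscillation of the centred subgradient. Theorem 2 determines the admissible radii when the risk has a Lipschitz gradient. Theorem 3 tells which tails and moduli of continuity force the subgradients to form a Donsker class. Theorem 4 draws the consequences for tests. The losses in our lower bounds are built for the purpose, and the failure in Theorems 2 and 4 occurs along a subsequence. They show the limits of the general theory and do not affect *LAD* regression, which has a *VC* structure.

**1. Notation and assumptions.** Let $Q(\alpha)=\mathbb Ef(\alpha,Z)$ be finite and let $\partial f$ be a jointly measurable selection of the subgradient in $\alpha$. Put $\partial Q_n(\alpha)=n^{-1}\sum_l\partial f(\alpha,Z_l)$ and $\gamma_n=\partial Q_n(0)$. By a *loss* we mean $f$ together with the law of $Z$. With the minimum placed at the origin, the conditions of Niemiro (1993) read:

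- (A) $f(\cdot,z)$ is convex on $\mathbb R^d$ for every $z$.
- (B) $Q$ is minimal at $0$ and has there a positive definite second derivative $D$.
- (C) $\mathbb E|\partial f(\alpha,Z)|^2<\infty$ for every $\alpha$.

He proved that they imply, for fixed $M$,

$$\sup_{|\alpha|\le Mn^{-1/2}}|\partial Q_n(\alpha)-\gamma_n-D\alpha|=o_p(n^{-1/2}),\tag{1}$$

and that a minimizer $\alpha_n$ of $Q_n$ equals $-D^{-1}\gamma_n+o_p(n^{-1/2})$. We write $V=\operatorname{Var}\partial f(0,Z)$.

Our risks will be differentiable near $0$, so that $\mathbb E\partial f(\alpha,Z)=\nabla Q(\alpha)$ there. The error in (1) then consists of the Taylor remainder $\nabla Q(\alpha)-D\alpha$ and a random part, which we measure by

$$\Delta_n(\delta)=n^{1/2}\sup_{|\alpha|\le\delta}|\partial Q_n(\alpha)-\gamma_n-\nabla Q(\alpha)+\nabla Q(0)|.$$

Outer expectations and probabilities are used where necessary.

Let $\phi:(0,1]\to(0,\infty)$ be nonincreasing and integrable, and put $\Phi(u)=\int_0^u\phi$. Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0<\omega(1)$. Throughout, $U$ is uniform on $(0,1]$. We will use two further conditions:

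- (E) $|\partial f(\alpha,z)|\le F(z)$ for $|\alpha|\le1$, where $F(Z)$ is stochastically not larger than $\phi(U)$.
- (M) $Q$ is differentiable on the unit ball and $|\nabla Q(\alpha)-\nabla Q(\beta)|\le\omega(|\alpha-\beta|)$ there.

Convexity will enter through the function $B_\beta(x)=f(\beta+x)-f(\beta)-x^T\partial f(\beta)$, where $Z$ is suppressed. It is convex and nonnegative, and $\partial f(\alpha)-\partial f(\beta)$ is its subgradient at $\alpha-\beta$. Hence

$$x^T(\partial f(\alpha)-\partial f(\beta))\le B_\beta(\alpha-\beta+x).\tag{2}$$

Under (M) we have $\mathbb EB_\beta(x)\le|x|\omega(|x|)$ whenever $\beta$ and $\beta+x$ lie in the unit ball.

We assume $d\ge2$ throughout. (For $d=1$ the functions $\partial f(\alpha,\cdot)$ increase with $\alpha$, so they form a *VC* class and the standard theory applies.) The letters $c,C$, with or without numerical subscripts, denote positive absolute constants. Constants $C'$ may depend on everything that is fixed, but not on $n$.

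**2. Range of the linear approximation.** Fix $0<\delta\le1/8$. For $k\ge0$ put

$$\varepsilon_k=2^{1-2^k},\qquad r_k=\delta\varepsilon_k,\qquad u_k=\max\{u\le1:\Phi(u)\le\omega(r_k)\}.$$

Then $u_k\downarrow0$. Define

$$J(v)=\sum_{k:\,u_k>v}2^{k/2}\Big(\int_v^{u_k}\phi^2\Big)^{1/2},\qquad \Psi_n(\delta)=\inf_{0<v\le1}\{n^{1/2}\Phi(v)+d^{1/2}J(v)\}.$$

Let $a_k(v)^2$ be the integral of $\phi^2$ over $(u_{k+1},u_k]\cap(v,1]$. The triangle inequality and summation of a geometric series give

$$J(v)\le4\sum_k2^{k/2}a_k(v).\tag{3}$$

THEOREM 1. *Suppose that*

$$n\ge d,\qquad \Phi(d/n)\le\omega(\delta).\tag{4}$$

(a) *Every loss satisfying* (A), (E), (M) *has* $\mathbb E\Delta_n(\delta)\le C\Psi_n(\delta)$.

(b) *Some loss satisfying* (A), (E), (M), *infinitely differentiable in $\alpha$ and not depending on $n$, has* $\mathbb E\Delta_n(\delta)\ge c\Psi_n(\delta)$.

Both parts are proved in the Appendix. Restriction (4) is mild. For fixed $d$ and $\phi\in L^2$ we have $\Phi(d/n)=o(n^{-1/2})$, so for large $n$ it holds whenever $\delta\ge n^{-1/2}$.

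We now turn to the radius in (1). Let $\Gamma:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Gamma(2x)\le C'\Gamma(x)$. Consider the condition

- (C$_\Gamma$) $\mathbb E|\partial f(\alpha,Z)|^2\,\Gamma(\log^+|\partial f(\alpha,Z)|)<\infty$ for every $\alpha$.

For $\Gamma\equiv1$ this is (C). Given radii $\delta_n=M_nn^{-1/2}\to0$, with $M_n\ge1$ and $\delta_n\le1$, put

$$I_n=\int_{\log(1/\delta_n)}^{\log\sqrt n}\frac{dx}{\Gamma(x)}.$$

THEOREM 2. (a) *If $I_n$ is bounded, then $\Delta_n(\delta_n)\to_p0$ for every loss satisfying* (A) *and* (C$_\Gamma$) *whose risk has a Lipschitz gradient near $0$.*

(b) *Let $I_n$ be unbounded and let $e_1,e_2$ be orthonormal vectors. There is a loss of class $C^2$ in $\alpha$, satisfying* (A) *and* (C$_\Gamma$), *with $Q(\alpha)=|\alpha|^2/2$ and $V$ nonsingular, which has the following property. For some statistics $\tilde\alpha_n\in\mathbb Re_1$ with $|\tilde\alpha_n|\le\delta_n$,*

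$$n^{1/2}e_2^T\partial Q_n(\tilde\alpha_n)\to_p\infty\quad\text{along a subsequence}.\tag{5}$$

*In particular, $\Delta_n(\delta_n)\to_p\infty$ along this subsequence.*

P r o o f. The loss in (b) is constructed in the Appendix. Here we deduce (a) from Theorem 1.

Rescaling $\alpha$ changes $I_n$ by a bounded amount, so we may assume (M) with $\omega(r)=Lr$. By (2), $|\partial f(\alpha)-\partial f(0)|\le\sup_{|x|\le2}B_0(x)$ for $|\alpha|\le1$. The maximum of $B_0$ on $[-2,2]^d$ is attained at a vertex $x$, and $B_0(x)\le x^T(\partial f(x)-\partial f(0))$. Thus (E) holds with some $\phi\ge1$ such that $\int\phi^2\,\Gamma(\log\phi)<\infty$. Considering separately the sets where $\phi(u)\le u^{-1/4}$ and where $\phi(u)>u^{-1/4}$, we get

$$\int_0^1\phi(u)^2\,\Gamma(\log(1/u))\,du<\infty.$$

Take $\delta=\delta_n$ and $\ell=\log(1/\delta)$. Since $u_k\le\Phi(u_k)\le Lr_k$, for large $n$ we have $\log(1/u_k)\ge(\ell+2^k)/2$ for all $k$. Consequently,

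$$\eta_n:=\sum_ka_k(0)^2\,\Gamma(\ell+2^k)\le C'\int_0^{u_0}\phi(u)^2\,\Gamma(\log(1/u))\,du\to0.$$

Fix $\epsilon>0$ and choose $v$ with $\Phi(v)=\epsilon n^{-1/2}$. If $u_k>v$, then $Lr_k>\epsilon n^{-1/2}$, so that $2^k\le2\log M_n+C'$. Therefore

$$\sum_{k:\,u_k>v}\frac{2^k}{\Gamma(\ell+2^k)}\le2\int_0^{2\log M_n+C'}\frac{dx}{\Gamma(\ell+x)}\le4I_n+2C'.$$

By (3) and the Cauchy–Schwarz inequality, $J(v)^2\le16\eta_n(4I_n+2C')\to0$. Hence $\limsup\Psi_n(\delta_n)\le\epsilon$, and Theorem 1(a) applies. ∎

Call the radii *admissible* if the conclusion of (a) holds. Evaluating $I_n$ gives the following.

COROLLARY 1. *For $\Gamma(x)=(1+x)^a$, the admissible radii are exactly these:*

| Exponent | Condition on $\delta_n=M_nn^{-1/2}\to0$ |
|---|---|
| $a=0$ | $M_n=O(1)$ |
| $0<a<1$ | $\log M_n=O(\log^an)$ |
| $a=1$ | $\delta_n=O(n^{-\kappa})$ for some $\kappa>0$ |
| $a>1$ | none |

*For general $\Gamma$ and $0<\kappa<1/2$, the radii $n^{-\kappa}$ are admissible iff $\liminf_{x\to\infty}\Gamma(x)/x>0$.* ∎

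The risk in Theorem 2(b) has no Taylor remainder. So the first row shows that, under (A–C), the constant $M$ in (1) cannot be replaced by any unbounded sequence, however smooth the risk may be.

The next theorem covers arbitrary moduli $\omega$. Its proof is also in the Appendix.

THEOREM 3. *Let $\phi\in L^2$ and compute $J(0)$ with $\delta=1/8$.*

(a) *If $J(0)<\infty$, then for every loss satisfying* (A), (E), (M) *the components of $\partial f(\alpha,\cdot)$, $|\alpha|\le1/8$, form a Donsker class, and $\Delta_n(\delta_n)\to_p0$ whenever $\delta_n\to0$.*

(b) *If $J(0)=\infty$, then some loss satisfying* (A), (E), (M) *has $\Delta_n(\delta')\to_p\infty$ for every fixed $\delta'>0$.*

For bounded $\phi$, the integral $\int_0^{u_k}\phi^2$ is of exact order $\omega(r_k)$. For $\omega(r)=Lr^s$, $0<s\le1$, the bounds $\phi(1)u\le\Phi(u)\le\|\phi\|_2u^{1/2}$ show that $\log(1/u_k)$ is of exact order $2^k$. In these two cases the condition $J(0)<\infty$ becomes, respectively,

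$$\int_0^{1/2}\frac{\omega(r)^{1/2}\,dr}{r\log^{1/2}(1/r)}<\infty\qquad\text{and}\qquad\int_0^{1/2}\Big(\int_0^u\phi^2\Big)^{1/2}\frac{du}{u\log^{1/2}(1/u)}<\infty.$$

**3. Tests with preliminary estimators.** Consider a true linear hypothesis. In our coordinates it has the form $H\alpha=0$, and we take $H$ to be a $p\times d$ matrix of rank $p$, $1\le p<d$. Given an estimator $\tilde\alpha_n$, put

$$\bar\alpha_n=\tilde\alpha_n-\widehat D^{-1}\partial Q_n(\tilde\alpha_n),$$

$$R_n=n\,\partial Q_n(\tilde\alpha_n)^T\widehat D^{-1}H^T(H\widehat D^{-1}\widehat V\widehat D^{-1}H^T)^{-1}H\widehat D^{-1}\partial Q_n(\tilde\alpha_n),$$

where $\widehat D,\widehat V$ are symmetric estimates of $D,V$. Thus $\bar\alpha_n$ is the one-step estimator. If $\tilde\alpha_n$ is the constrained *LER* estimator, $R_n$ is the Lagrange multiplier statistic of Niemiro (1993). For other estimators it is a $C(\alpha)$ statistic in the sense of Neyman (1959). A familiar rule says that the accuracy $o_p(n^{-1/4})$ is enough for $\tilde\alpha_n$.

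THEOREM 4. *Let $n^{-1/2}\le\delta_n=o(n^{-1/4})$.*

(a) *Let $I_n$ be bounded. Assume* (A), (B), (C$_\Gamma$), *that $\nabla^2Q$ is Lipschitz near $0$, and that $V$ is nonsingular. Let $\widehat V\to_pV$, $\widehat D=D+O_p(n^{-1/4})$ and $\mathbb P(|\tilde\alpha_n|\le\delta_n)\to1$. Then $\bar\alpha_n=\alpha_n+o_p(n^{-1/2})$. If $H\tilde\alpha_n=0$, then also $R_n\to_d\chi^2(p)$.*

(b) *Let $I_n$ be unbounded. Then all the other assumptions of* (a) *can hold, with $\widehat D=D$, $\widehat V=V$ and $H\tilde\alpha_n=0$, while $n^{1/2}|\bar\alpha_n|\to_p\infty$ and $R_n\to_p\infty$ along a subsequence.*

P r o o f. In (a) the Taylor remainder is $O(\delta_n^2)=o(n^{-1/2})$, and $(\widehat D-D)\tilde\alpha_n=o_p(n^{-1/2})$. Theorem 2(a) therefore gives

$$\widehat D^{-1}\partial Q_n(\tilde\alpha_n)=\tilde\alpha_n+D^{-1}\gamma_n+o_p(n^{-1/2}).$$

This proves the first claim. For the second, multiply by $H$ and use $n^{1/2}\gamma_n\to_d\mathrm N(0,V)$.

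For (b), apply Theorem 2(b) with $e_1\in\ker H$ and $e_2\perp\ker H$. Now $D$ is the identity and $e_2^T$ is a combination of the rows of $H$. Hence $n|\bar\alpha_n|^2$ and $R_n$ are both at least a fixed positive multiple of $n(e_2^T\partial Q_n(\tilde\alpha_n))^2$. ∎

By Corollary 1, the $n^{-1/4}$ rule is valid for all losses and estimators of this kind iff $\liminf\Gamma(x)/x>0$. Under (C) alone, an estimator with error at most $n^{-1/2}\log\log n$ can make the test reject a true hypothesis with probability tending to one along a subsequence.

**4. Examples.** In the first two examples we evaluate $\Psi_n$. The third shows that the smoothness assumption in Theorem 2(a) cannot be reduced to (B).

EXAMPLE 1 (Lipschitz losses). Let $\phi\equiv1$, $\omega(r)=Lr$, $n\ge d$ and $L\delta\ge d/n$. Then, up to absolute constants,

$$\sup\mathbb E\Delta_n(\delta)\asymp\min\{n,\ d\log(1+L\delta)\}^{1/2},$$

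where the supremum is over all losses satisfying (A), (E), (M).

Indeed, $u_k=\min(1,Lr_k)$. If $k_0$ is the last index with $u_k=u_0$, then $J(0)^2\asymp2^{k_0}u_0\asymp\log(1+L\delta)$. The choices $v=1$ and $v\to0$ give the upper bound. For $v<u_0/2$ we have $J(v)^2\ge2^{k_0}u_0/2$. For $v\ge u_0/2$ we have $2n^{1/2}\Phi(v)\ge\min(n,dL\delta)^{1/2}$. This gives the lower bound.

Neither $\log n$ nor $\log d$ appears. The upper bound applies, for instance, to the spatial median of set-valued data, $f(\alpha,Z)=\operatorname{dist}(\alpha,K+\xi)-\operatorname{dist}(0,K+\xi)$. Here $K$ is an arbitrary random convex body and $\xi\sim\mathrm N(0,s^2I)$ is independent of $K$. One can take $L=1/s$, because a shift by $x$ changes the density of $\xi$ by at most $|x|/s$ in $L^1$.

EXAMPLE 2 (Polynomial tails). Let $\phi(u)=u^{-1/q}$, $q>2$, and $\omega(r)=r$. With constants depending on $q$, we have $\int_0^{u_k}\phi^2\asymp r_k^{(q-2)/(q-1)}$. Splitting again at $v=u_0/2$, we obtain under (4)

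$$\sup\mathbb E\Delta_n(\delta)\asymp d^{1/2}\delta^{(q-2)/(2q-2)}.$$

For fixed $d$ and $M$, the random part of the error in (1) thus has worst-case order $n^{-1/2-(q-2)/(4q-4)}$. As $q\to\infty$, the exponent tends to Bahadur's $3/4$.

EXAMPLE 3 (A Hessian at one point only). Let $\delta_n=M_nn^{-1/2}\to0$ with $M_n$ unbounded. We construct a loss satisfying (A–C), with differentiable risk and bounded $F$, such that $\Delta_n(\delta_n)\to_p\infty$ along a subsequence. We use the functions $w_{ij\sigma}$ of Lemma 3 in the Appendix.

Choose an infinite set $\mathcal N$ with $\sum_{\mathcal N}M_n^{-1/2}\le1$. An observation belongs to block $n\in\mathcal N$ with probability $\delta_nM_n^{-1/2}$. In that case let

$$f_0(\alpha)=s\,w_{i1\sigma}(\alpha/s-e_d),\qquad s=\delta_n/2,$$

where $e_d$ is the last coordinate vector, $i$ is uniform on $\{1,\dots,n^3\}$ and $\sigma$ is an independent fair sign. Outside the blocks let $f_0=0$.

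Put $Q_0=\mathbb Ef_0$. By Lemma 3(a), block $n$ contributes to $\nabla Q_0(\alpha)-\nabla Q_0(0)$ a smooth function bounded by $CM_n^{-1/2}|\alpha|$. These bounds are summable, so $\nabla Q_0$ is differentiable at $0$. Hence $f=f_0+|\alpha|^2/2-\alpha^T\nabla Q_0(0)$ satisfies (A–C).

Take a sample of size $n\in\mathcal N$. With probability tending to one, block $n$ contains at least $(nM_n)^{1/2}/2$ observations, all with different $i$. Choose $\tau$ to match their signs. At the point $s(x(\tau),1)$ they contribute at least $c_1M_n^{1/2}/2$ to the last component of $n^{1/2}(\partial Q_n-\nabla Q)$. Given block $n$, the other observations are *iid* with bounded gradients, and their number differs from its mean by $O_p(n^{1/2})$. They therefore contribute $O_p(1)$, as does $n^{1/2}\gamma_n$.

**Appendix.** Assume (4) and put

$$v_*=\max_k\min(u_k,2^kd/n),\qquad b=\phi(v_*),\qquad S=n^{1/2}\Phi(v_*),\qquad T=d^{1/2}J(v_*).$$

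Let the maximum be attained at $k_*$, and let $m$ be the first $k$ with $u_k\le v_*$. We have $2^kd/n\le v_*$ for $k<m$, and by (4) also for $k=0$. Hence

$$v_*\le u_{k_*},\qquad nv_*\le2^{k_*}d,\qquad2^md\le2nv_*,\qquad bv_*\le\Phi(v_*).\tag{6}$$

LEMMA 1. $\Psi_n(\delta)\le S+T\le5\Psi_n(\delta)$.

P r o o f. The first inequality is trivial. If $v\le v_*$, then $T\le d^{1/2}J(v)$ and, by (6),

$$S-n^{1/2}\Phi(v)\le\Big(nv_*\int_v^{v_*}\phi^2\Big)^{1/2}\le d^{1/2}J(v).$$

If $v>v_*$, then $S\le n^{1/2}\Phi(v)$ and

$$T-d^{1/2}J(v)\le\sum_{k<m}(2^kd\,b\,\Phi(v))^{1/2}\le4(nv_*b\,\Phi(v))^{1/2}\le4n^{1/2}\Phi(v).\quad∎$$

LEMMA 2. *Assume* (A), (E), (M).

(a) *If $|\alpha|,|\beta|\le1/4$, $|\alpha-\beta|\le r\le1/4$ and $|e|\le1$, then $\mathbb E|e^T(\partial f(\alpha)-\partial f(\beta))|\le8\omega(r)$.*

(b) *If $0<v<u_k$, $|g|\le F1\{F\le\phi(v)\}$ and $\mathbb E|g|\le\omega(r_k)$, then*

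$$\mathbb Eg^2\le2\phi(v)\Phi(v)+2\int_v^{u_k}\phi^2.$$

*If only $|g|\le F$ and $\mathbb E|g|\le\omega(r_k)$, then $\mathbb Eg^2\le2\int_0^{u_k}\phi^2$.*

P r o o f. (a) By (2),

$$r|e^T(\partial f(\alpha)-\partial f(\beta))|\le B_\beta(\alpha-\beta+re)+B_\beta(\alpha-\beta-re).$$

Each term on the right has mean at most $2r\omega(2r)\le4r\omega(r)$.

(b) Put $a=\phi(u_k)$ if $u_k<1$, and $a=0$ otherwise. In both cases $a\omega(r_k)=a\Phi(u_k)$, so

$$\mathbb Eg^2\le\mathbb E\min(F,\phi(v))^21\{F>a\}+a\Phi(u_k).$$

By (E) and monotonicity of $\phi$, each term is at most $\phi(v)\Phi(v)+\int_v^{u_k}\phi^2$. Without the truncation, each is at most $\int_0^{u_k}\phi^2$. ∎

P r o o f o f T h e o r e m 1(a). If $v_*=1$, then $\mathbb E\Delta_n(\delta)\le4n^{1/2}\mathbb EF\le4S$. So let $v_*<1$ and put $h=r_m$. Then $\omega(h)=\Phi(u_m)\le\Phi(v_*)$.

Write $\mathbb G_ng=n^{-1/2}\sum_l(g(Z_l)-\mathbb Eg)$. For $\theta=(\alpha,e)$ with $|\alpha|\le\delta$, $|e|\le1$, let

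$$\psi_\theta=1\{F\le b\}\Big(\frac{f(\alpha+he)-f(\alpha)}h-e^T\partial f(0)\Big).$$

On $\{F\le b\}$ we have $e^T(\partial f(\alpha)-\partial f(0))=\psi_\theta-B_\alpha(he)/h$. The subtracted term is nonnegative and has mean at most $\omega(h)$. Moreover, $\mathbb EF1\{F>b\}\le\Phi(v_*)$. Consequently,

$$\mathbb E\Delta_n(\delta)\le\mathbb E\sup_\theta\mathbb G_n\psi_\theta+5S.$$

Use the distance $\max(|\alpha-\alpha'|/\delta,|e-e'|)$. If $\theta,\theta'$ are within $\varepsilon_k$, then $g=\psi_\theta-\psi_{\theta'}$ satisfies

$$|g|\le4F1\{F\le b\},\qquad|g|\le4br_k/h,\qquad\mathbb E|g|\le32\omega(r_k).\tag{7}$$

The first two bounds hold because $f$ is $F$-Lipschitz on the unit ball. For the third, write

$$\psi_\theta=1\{F\le b\}\int_0^1e^T(\partial f(\alpha+she)-\partial f(0))\,ds.$$

Change first the argument of $\partial f$ and then the factor $e^T$. Lemma 2(a) gives $\mathbb E|g|\le8\omega(2r_k)+8\varepsilon_k\omega(2\delta)$, and concavity of $\omega$ yields (7).

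Let $\Theta_k$ be an $\varepsilon_k$-net with at most $(3/\varepsilon_k)^{2d}$ points, with $\Theta_0=\{0\}$. Link each point of $\Theta_{k+1}$ to a nearest point of $\Theta_k$. Since $\psi_0=0$ and $\mathbb G_n\psi_\theta$ is Lipschitz in $\theta$, we have $\mathbb E\sup\mathbb G_n\psi_\theta\le\sum_kA_k$, where $A_k$ is the expected maximum of $|\mathbb G_ng|$ over the increments $g$ along these links.

For any $N$ bounded functions, Bernstein's inequality implies

$$\mathbb E\max|\mathbb G_ng|\le C\big(n^{-1/2}\max\|g\|_\infty\log(1+N)+\max\|g\|_2\log^{1/2}(1+N)\big)$$

(van der Vaart, 1998, Lemma 19.33). Here $\log(1+N)\le C2^kd$. For $k<m$, (7) and Lemma 2(b), applied to $g/32$, give

$$A_k\le Cn^{-1/2}2^kdb+C(2^kd\,b\,\Phi(v_*))^{1/2}+C\Big(2^kd\int_{v_*}^{u_k}\phi^2\Big)^{1/2}.$$

By (6), $2^mdb\le2n\Phi(v_*)$. Hence $\sum_{k<m}A_k\le C(S+T)$.

For $k=m+j$, $j\ge0$, we have $r_k/h\le\varepsilon_j$. Thus $\|g\|_\infty\le4b\varepsilon_j$ and $\|g\|_2^2\le128b\varepsilon_j\Phi(v_*)$, so that

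$$A_k\le C\big(2^j\varepsilon_j+(2^j\varepsilon_j)^{1/2}\big)S.$$

The sum over $j$ is at most $CS$, and Lemma 1 completes the proof. ∎

The lower bounds use the functions of the next lemma. Tian and Royset (2025) also perturb a kink by random bumps and restore convexity with an added term. Exponentially many disjoint bumps were used by Feldman (2016). Here the bumps are nested and the kink is rounded at a controlled scale, which lets us prescribe the smoothness of the risk.

LEMMA 3. *There are convex $C^\infty$ functions $w_{ij\sigma}$ of $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, indexed by $i\ge0$, $1\le j<d$ and $\sigma=\pm1$, with the following properties.*

(a) *Everywhere, $|\nabla w_{ij\sigma}|\le1$ and $\|\nabla^2w_{ij\sigma}\|\le256^i$. For $|y|\ge1/2$, $\|\nabla^2w_{ij\sigma}\|\le C$.*

(b) $\partial_yw_{ij\sigma}(x,0)=\sigma\,\partial_yw_{ij1}(x,0)$.

(c) *For every array of signs $\tau=(\tau_i^j)$ there is a point $x(\tau)$ in the unit ball such that $\partial_yw_{ij\sigma}(x(\tau),0)=c_1\sigma\tau_i^j$ for all $i,j,\sigma$. If $\tau_i^j=1$ for all $i<i_0$ and all $j$, then $|x(\tau)|\le16^{-i_0}$.*

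P r o o f. By comparison of volumes, a maximal $1/4$-separated subset of the ball $|x|\le1/2$ has at least $2^{d-1}$ points. Choose $1/4$-separated points $z(\nu)$, $\nu\in\{-1,1\}^{d-1}$, in this ball, with $z(1,\dots,1)=0$. Writing $\tau_l=(\tau_l^1,\dots,\tau_l^{d-1})$, put

$$x(\tau)=\sum_{l\ge0}16^{-l}z(\tau_l),\qquad x_i(\tau)=\sum_{l\le i}16^{-l}z(\tau_l).$$

Then $|x(\tau)-x_i(\tau)|\le16^{-i}/30$. Points $x_i(\tau)$ with different $(\tau_0,\dots,\tau_i)$ are at least $16^{-i}(1/4-1/15)>16^{-i}/6$ apart.

Let $\zeta$ be a fixed smooth function of $|x|^2$ with values in $[0,1]$, equal to $1$ for $|x|\le1/30$ and to $0$ for $|x|\ge1/13$. Define

$$h_{ij}(x)=\sum_{\tau_0,\dots,\tau_i}\tau_i^j\,\zeta(16^i(x-x_i(\tau))).$$

The summands have disjoint supports inside the unit ball. Hence $|h_{ij}|\le1$, $|\nabla h_{ij}|\le C16^i$, $\|\nabla^2h_{ij}\|\le C256^i$ and $h_{ij}(x(\tau))=\tau_i^j$.

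With $\chi(u)=(1+u^2)^{1/2}$ and $\lambda=256^iy+\sigma h_{ij}(x)$, set

$$w_{ij\sigma}(x,y)=c_0\big(256^{-i}\chi(\lambda)+C_0\chi(|x|)\big).$$

The Hessian of $256^{-i}\chi(\lambda)$ is

$$256^{-i}\chi''(\lambda)\nabla\lambda\nabla\lambda^T+256^{-i}\sigma\chi'(\lambda)\nabla^2h_{ij}.$$

The first matrix is positive semidefinite, with norm at most $C256^i(1+\lambda^2)^{-3/2}$. The second has norm at most $C$, acts only on $x$, and vanishes for $|x|\ge1$. For $|x|\le1$ the Hessian of $\chi(|x|)$ in $x$ is at least $2^{-3/2}I$. So a large $C_0$ gives convexity, and a small $c_0$ then gives (a). Finally, $\partial_yw_{ij\sigma}(x,0)=c_0\chi'(\sigma h_{ij}(x))$. This gives (b) and (c), with $c_1=c_0/\sqrt2$. ∎

LEMMA 4. *Let each of $n$ iid observations carry a label from a countable set of cells, a weight $t\ge0$ and an independent fair sign $\sigma$. For a cell, let $X$ be the sum of $\sigma t$ over the observations in it.*

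(a) *If the weights in the cell are at most $t_0$ and $\mathbb EX^2\ge t_0^2$, then $\mathbb E|X|\ge\frac12(\mathbb EX^2)^{1/2}$.*

(b) *For any set of cells, $\operatorname{Var}(n^{-1/2}\sum|X|)\le2\mathbb Et^2$.*

P r o o f. For (a), combine $\mathbb EX^4\le3(\mathbb EX^2)^2+t_0^2\mathbb EX^2$ with Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\mathbb EX^4$. For (b), replacing one observation by an independent copy changes $\sum|X|$ by at most $t+t'$. The inequality of Efron and Stein (1981) bounds the variance of $\sum|X|$ by $\frac n2\mathbb E(t+t')^2$. ∎

P r o o f o f T h e o r e m 1(b). Divide the nonnegative integers into consecutive groups $G_0,G_1,\dots$ with $\#G_k=2\lceil2^{k-6}\rceil$. For $i\in G_k$ we have $i\le2^{k-4}+12$, so $256^i\le C\varepsilon_k^{-1/2}$. The number $K_k$ of cells $(i,j)$ with $i\in G_k$, $1\le j<d$, satisfies

$$\max(2,2^kd/64)\le K_k\le2^{k+1}d.$$

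If $u_{k+1}<U\le u_k$, choose one of these $K_k$ cells uniformly and put $t=\phi(U)$. If $U>u_0$, put $t=0$ and choose any cell. Let $\sigma$ be an independent fair sign, $Z=(U,i,j,\sigma)$, and

$$f(\alpha,Z)=c_2\,t\,\delta\,w_{ij\sigma}(\alpha/\delta),\qquad c_2\le1.$$

Conditions (A) and (E) are clear. For $|\alpha-\beta|=r$, Lemma 3(a) gives

$$|\nabla Q(\alpha)-\nabla Q(\beta)|\le c_2\sum_k(\Phi(u_k)-\Phi(u_{k+1}))\min(2,C\varepsilon_k^{1/2}r/r_k).$$

The terms with $r_k\le r$ add up to at most $2\omega(r)$. For the others, $\Phi(u_k)r/r_k\le\omega(r_k)r/r_k\le\omega(r)$ by concavity. Since $\sum\varepsilon_k^{1/2}<\infty$, (M) holds for a small absolute $c_2$.

Let $X_{ij}$ be the cell sums of Lemma 4. By Lemma 3(b), $\partial_yQ(x,0)=0$. Take two arrays $\tau$ which equal $1$ for $i<i_0$. For $i\ge i_0$, let one carry the signs of the $X_{ij}$ and the other the opposite signs. Comparing $\partial_yQ_n$ at the two points $(\delta x(\tau),0)$, we obtain

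$$\Delta_n(16^{-i_0}\delta)\ge c_1c_2\,n^{-1/2}\sum_{i\ge i_0}\sum_j|X_{ij}|.\tag{8}$$

Put $W_n=n^{-1/2}\sum_{i,j}|X_{ij}|$. By Lemma 1, it remains to prove $\mathbb EW_n\ge c(S+T)$. Conditionally on everything but the signs, deleting terms from $X_{ij}$ does not increase $\mathbb E|X_{ij}|$, by Jensen's inequality. We delete terms in two ways.

First, keep an observation only if it has $U\le v_*$ and is the only such observation in its cell. By (6), an observation with $U\le v_*$ falls in a group with $k\ge k_*$. Any other given observation has $U\le v_*$ and the same cell with probability at most $v_*/K_k\le\min(1/2,64/n)$. So the first one is kept with conditional probability at least $\exp(-128)$. Hence

$$\mathbb EW_n\ge cS.$$

Second, keep the observations with $U>v_*$. Their weights are at most $b$, and a cell sum in group $k$ has variance $na_k(v_*)^2/K_k$. By Lemma 4(a), its mean absolute value is at least $\frac12((n/K_k)^{1/2}a_k(v_*)-b)$. Summing over the cells and using (3) and (6), we get

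$$\mathbb EW_n\ge\frac12\sum_{k<m}\big(K_k^{1/2}a_k(v_*)-n^{-1/2}K_kb\big)\ge\frac T{64}-2S.$$

The two bounds together give $\mathbb EW_n\ge c(S+T)$. ∎

P r o o f o f T h e o r e m 2(b). Restrict $n$ to a subsequence on which $I_n\to\infty$. For such $n$ write

$$\delta=\delta_n,\quad\ell=\log(1/\delta),\quad N=\lfloor\tfrac17\log M_n\rfloor,\quad\Gamma_i=\Gamma(\ell+i),\quad\Sigma=\sum_{0\le i<N}1/\Gamma_i.$$

Monotonicity of $\Gamma$ gives $\Sigma\ge I_n/7-1\to\infty$. For $0\le i<N$ define

$$\pi_i=(\delta\,512^{-i}\,\Gamma_i)^2,\qquad t_i=\Sigma^{-2/3}\,512^i/(\delta\Gamma_i^2).$$

Since $512^N\le M_n$, we have $n\pi_i\ge1$. Also $\Gamma(x)^2\le C'\exp(x)$, and $\log^+t_i\le7(\ell+i)$ for large $n$. Therefore

$$\sum_i\pi_i\le C'\delta,\qquad\sum_i\pi_it_i\frac{256^i}\delta\le2\Sigma^{-2/3},\qquad\sum_i\pi_it_i^2\,\Gamma(\log^+t_i)\le C'\Sigma^{-1/3},\tag{9}$$

whereas

$$\sum_it_i\pi_i^{1/2}=\Sigma^{1/3}.\tag{10}$$

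Choose an infinite set $\mathcal N$ of these $n$, so sparse that each of the three bounds in (9) has sum at most $1$ over $\mathcal N$.

An observation gets the cell $(n,i)$, $n\in\mathcal N$, with probability $\pi_i$. It then has weight $t=t_i$ and scale $s=\delta_n$. With the remaining probability $t=0$ and $f_0=0$. Let $\sigma$ and the components of $\xi\in\mathbb R^d$ be further independent fair signs. Using the planar case of Lemma 3, put

$$f_0(\alpha,Z)=ts\,w_{i1\sigma}(e_1^T\alpha/s,\ e_2^T\alpha/s),\qquad Q_0=\mathbb Ef_0,$$

$$f(\alpha,Z)=f_0(\alpha,Z)+\tfrac12|\alpha|^2-Q_0(\alpha)+\xi^T\alpha.$$

By the second bound in (9), the series for $\nabla^2Q_0$ converges uniformly and has norm at most $1$. Hence $f$ is convex and of class $C^2$. The third bound gives (C$_\Gamma$) and $\mathbb Et^2\le1$. Clearly $Q(\alpha)=|\alpha|^2/2$ and $V\ge I$.

For a sample of size $n\in\mathcal N$, let $X_i$ be the sum in the cell $(n,i)$. Put $\tau_i=-1$ if $i<N$ and $X_i<0$, and $\tau_i=1$ otherwise. Set $\tilde\alpha_n=\delta_nx(\tau)e_1$, and $\tilde\alpha_n=0$ for $n\notin\mathcal N$. By Lemma 3(b), $e_2^T\nabla Q_0$ vanishes on $\mathbb Re_1$. Thus

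$$n^{1/2}e_2^T\partial Q_n(\tilde\alpha_n)=c_1n^{-1/2}\sum_{i<N}|X_i|+Y_n+n^{-1/2}\sum_le_2^T\xi_l,$$

where $Y_n$ comes from the cells $(n',i)$ with $n'\ne n$.

The point $\tilde\alpha_n$ does not depend on the signs of the observations in those cells. Lemma 3(a),(b) therefore gives $\mathbb EY_n^2\le\mathbb Et^2\le1$. The last term has variance $1$. By Lemma 4, (10) and $n\pi_i\ge1$, the first term has mean at least $c_1\Sigma^{1/3}/2$ and bounded variance. This proves (5). The assertion about $\Delta_n$ follows, because $e_2^T\nabla Q(\tilde\alpha_n)=0$ and $n^{1/2}\gamma_n=O_p(1)$. ∎

P r o o f o f T h e o r e m 3. (a) Let $e$ be a coordinate vector and $r=r_k$. Take an $r^2$-net of the ball $|\alpha|\le1/8$. If $\beta$ is the point of the net nearest to $\alpha$, then

$$\frac{f(\beta)-f(\beta-re)}r-2rF\le e^T\partial f(\alpha)\le\frac{f(\beta+re)-f(\beta)}r+2rF.$$

Truncate both bounds to $[-F,F]$. We obtain at most $\exp(C'2^k)$ brackets. Their widths are at most $2F$ and have means at most $2\omega(r)+4r\mathbb EF\le C'\omega(r)$. By Lemma 2(b), their $L^2$ sizes are at most $C'(\int_0^{u_k}\phi^2)^{1/2}$.

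Hence $J(0)<\infty$ implies that the square root of the $L^2$ bracketing entropy is integrable at zero. This is sufficient for the Donsker property (Ossiander, 1987; van der Vaart, 1998, Theorem 19.5). By Lemma 2, $\partial f(\alpha)\to\partial f(0)$ in $L^2$ as $\alpha\to0$. Asymptotic equicontinuity now gives $\Delta_n(\delta_n)\to_p0$.

(b) Use the loss of Theorem 1(b) with $\delta=1/8$. Since $J(v)\uparrow\infty$ as $v\downarrow0$, we have $\Psi_n(1/8)\to\infty$, and so $\mathbb EW_n\to\infty$. By Lemma 4(b), $W_n\to_p\infty$. The finitely many cells with $i<i_0$ contribute $O_p(1)$ to $W_n$. The claim follows from (8). ∎
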